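# CONVERGENCE OF THE RANDOMIZED INDEFINITELY PRECONDITIONED CONJUGATE GRADIENT METHOD IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conjugate gradient method when the matrix and the preconditioner are symmetric, nonsingular and possibly indefinite, and every operation carries an arbitrary error of relative size $u$. The usual recurrence is started from a random point, and its first direction receives a small random perturbation of size $\sigma$. For simple eigenvalues, real or complex, it suffices that $\sigma$ dominate $u$. With high probability there is then no near breakdown, and the true residual is bounded by $u$ plus the polynomial minimax value on discs of radius $\sigma$ about the eigenvalues. These statements hold up to factors polynomial in the dimension, the numbers of steps and digits, the inverse failure probability, the size and conditioning of the data, the eigenvalue condition numbers and the inverse eigenvalue gap. The threshold for $\sigma$ is sharp up to such factors: below it, there are problems on which an exponentially small error causes breakdown. After a small random diagonal shift of the inverse preconditioner, the pseudospectral GMRES estimate holds for every pair, up to a polynomial factor, with logarithmically many digits. Under stated definiteness and scaling conditions, this gives convergence rates for exact and inexact constraint preconditioners from infeasible starting points.

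**Keywords.** Indefinite systems, indefinite preconditioners, constraint preconditioners, conjugate gradient method, rounding errors, breakdown, pseudospectra, symplectic maps.

## 1. Introduction

Consider a system of linear equations

$$Ky+z=0, \tag{1}$$

where $K\in R^{N\times N}$, $N\ge2$, is symmetric and nonsingular. Let $C$ be a symmetric nonsingular preconditioner and put $M=C^{-1}$, $T=KM$. Neither $K$ nor $C$ has to be definite. The leading example is the Newton step in equality constrained optimization, where

$$K=\begin{bmatrix}B&A\\A^T&0\end{bmatrix},\qquad C=\begin{bmatrix}D&A\\A^T&A^TD^{-1}A-E\end{bmatrix}. \tag{2}$$

Here $A\in R^{n\times m}$ has full column rank and $D$ is positive definite. The matrix $E$ is either $A^TD^{-1}A$ (the exact constraint preconditioner) or a positive definite approximation of it, such as an incomplete Choleski product.

Lukšan and Vlček [15] applied the conjugate gradient (CG) method directly to (1)-(2). For the exact preconditioner in exact arithmetic, they proved termination within $n-m+2$ steps unless a breakdown occurs. They also proved a Chebyshev estimate for the primal error when the start is feasible and the reduced Hessian is positive definite. Their computations involved infeasible starts, incomplete factorizations and rounding errors, so no rate estimate applied, yet the method performed very well. The exact preconditioner was studied further in [9], [14], [19]. Here we ask whether CG with a general indefinite preconditioner can be guaranteed to converge quickly in finite precision.

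For positive definite problems the answer is due to Greenbaum [10], who built on Paige [17]. Denote

$$\varepsilon_j(\mathcal S)=\min\Big\{\max_{\zeta\in\mathcal S}|f(\zeta)|:\ f\text{ a polynomial},\ \deg f\le j,\ f(0)=1\Big\}.$$

Greenbaum's theory bounds the computed residual through $\varepsilon_j$ of a union of tiny intervals about the eigenvalues. Recent analyses [2], [5], [20] also work with a definite inner product. Without one, the estimates of [1], [8], [22] contain quantities produced by the run itself, which a near breakdown can make arbitrarily large. Random starting vectors were considered in [12] as a protection against exact breakdown. We know of no published a priori convergence theorem in finite precision for general indefinite $K$ and $C$.

We prove such a theorem for a randomized start. Below, $u$ is the precision, $c$ stands for absolute constants, and $\Theta$ bounds the sizes and condition numbers listed in the respective theorem. All statements hold with high probability.

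- If $T$ has simple eigenvalues, it suffices to choose $y_0$ at random and to randomize the last $O(\log\Theta)$ digits of the first direction, measured normwise. Whatever the errors are, the computed iterates satisfy $\|K\hat y_j+z\|\le\Theta^c(\varepsilon_j(\mathcal S)+u)$, where $\mathcal S$ consists of discs of radius $\Theta^cu$ about the eigenvalues (Theorem 1).
- The perturbation of the direction cannot be omitted or made essentially smaller (Theorem 2). On a family of problems (2), the classical first direction needs of order $k$ digits to exclude a breakdown in $k$ steps, while the perturbed one needs $O(\log k)$.
- If a small random diagonal matrix is added to $M$, no spectral assumption is needed. The estimate then holds with $\mathcal S$ equal to a pseudospectrum of $T$ (Theorem 3). Up to the polynomial factor and the term $u$, this is the standard estimate for full GMRES in exact arithmetic [23].
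- For the exact preconditioner (2) and a positive definite reduced Hessian, this gives a Chebyshev rate for the whole residual. For spectrally equivalent positive definite blocks with $B\preceq D$, it gives a rate independent of the dimension (Theorem 4).

Section 2 writes CG with an arbitrary first direction, a situation studied for definite matrices by Powell [18], as a symplectic map with a conserved rational function. This structure is of the kind known from discrete integrable systems [16] and from continued fractions on hyperelliptic curves [11]. Section 3 derives the convergence estimate and its converse. Lemma 3 there is a variant of Kane's estimate for logarithmic derivatives [13], and Lemma 5 uses an approximate form of Stahl's symmetry property [21]. Section 4 treats arbitrary preconditioners and the pair (2). The regularization in Lemma 6 is in the spirit of [3], and it combines the discriminant with Koebe's theorem as Colbrook [7] does.

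Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Transposition never includes complex conjugation.

## 2. The recurrence and its invariants

**Algorithm 1.** Randomly started preconditioned CG.

**Data:** $\sigma\ge0$, $k\ge1$.

**Step 1:** Initiation. Draw $g=(g_1,g_2)$ uniformly from $[-1,1]^{2N}$. Set $y_0:=g_1$, $s_0:=Ky_0+z$, $p_{-1}:=\sigma g_2$, $\beta_{-1}:=1$ and $j:=0$.

**Step 2:** Direction. Set $\beta_j:=s_j^TMs_j$ and $p_j:=-Ms_j+(\beta_j/\beta_{j-1})p_{j-1}$.

**Step 3:** Update. Set $\gamma_j:=\beta_j/p_j^TKp_j$, $y_{j+1}:=y_j+\gamma_jp_j$ and $s_{j+1}:=s_j+\gamma_jKp_j$. If $j=k$, stop. Otherwise set $j:=j+1$ and go to Step 2.

The classical first direction corresponds to $\sigma=0$. A *breakdown* means that $\beta_j=0$ or $p_j^TKp_j=0$.

A *run of precision $u$* is an execution whose errors obey the following bounds:

- $u\|x\|$ for a product $Kx$ or $Mx$, and for storing a starting vector $x$;
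- $u\|x\|\|y\|$ for an inner product $x^Ty$;
- $u(\|x\|+|\alpha|\|y\|)$ for a sum $x+\alpha y$;
- relative error $u$ for a quotient.

The errors are otherwise arbitrary and may depend on $g$. After rescaling $u$, this model covers floating point arithmetic without overflow and underflow, as well as sufficiently accurate inner iterations for $M$. Computed quantities carry a hat, and all others are exact.

Put $q_j=p_j/\beta_j$ and $\pi_j=q_j^TKq_j$. The recurrence becomes

$$q_j=q_{j-1}-\frac{Ms_j}{s_j^TMs_j},\qquad s_{j+1}=s_j+\frac{Kq_j}{q_j^TKq_j}. \tag{3}$$

We regard (3) as two half steps connecting the states $w_{2j}=(s_j,q_{j-1})$, $w_{2j+1}=(s_j,q_j)$ and $w_{2j+2}$. For complex $\zeta$ let $G=(\zeta I-T)^{-1}$. With the state $w_l=(s,q)$ we associate

$$S_l=s^TMGs,\qquad P_l=\frac{(-1)^l}{2}+q^TTGs,\qquad Q_l=q^TGKq,$$

$$\Phi_l=\begin{bmatrix}S_l&P_l\\P_l&\zeta Q_l\end{bmatrix},\qquad \Delta_l=P_l^2-\zeta Q_lS_l.$$

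Furthermore, let

$$L_{2j}=\begin{bmatrix}1&0\\-\zeta/\beta_j&1\end{bmatrix},\qquad L_{2j+1}=\begin{bmatrix}1&1/\pi_j\\0&1\end{bmatrix},\qquad \mathcal J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

A map is symplectic if its Jacobian $J$ satisfies $J^T\mathcal JJ=\mathcal J$, or equivalently $J\mathcal JJ^T=\mathcal J$.

**Lemma 1.** *(a) The half steps are symplectic, and almost every $w_0$ has an orbit without breakdown.*

*(b) We have $\Phi_{l+1}=L_l\Phi_lL_l^T$. Hence $\Delta=\Delta_l$ does not depend on $l$. With $\nu=q_{-1}^Ts_0$,*

$$q_{j-1}^Ts_j=\nu,\qquad q_j^Ts_j=\nu-1. \tag{4}$$

*(c) Fix $\zeta$, and let a dot denote the derivative with respect to $w_0$ in the complex direction $\mathcal J\nabla\Delta_0$. Then*

$$\dot\beta_j/\beta_j=-2(P_{2j}+P_{2j+1}),\qquad \dot\pi_j/\pi_j=2(P_{2j+1}+P_{2j+2}). \tag{5}$$

**Proof.** (a) One half step subtracts the gradient of $\frac12\log|s^TMs|$ from $q$. The other adds the gradient of $\frac12\log|q^TKq|$ to $s$. Each is a symplectic bijection of the complement of a quadric onto itself. In particular it preserves volume, so the starting states that lead to a breakdown form a null set.

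(b) Write $\beta=s^TMs$ and $\pi=q^TKq$. The matrices $MG$ and $GK$ are symmetric and $TG=\zeta G-I$. Therefore

$$s^TMTGs=\zeta S_l-\beta,\qquad q^TTGKq=\zeta Q_l-\pi,\qquad s^TMGKq=q^TTGs=P_l-\frac{(-1)^l}2. \tag{6}$$

For even $l$, substitution of (3) leaves $S_l$ unchanged and gives

$$P_{l+1}=P_l-\zeta S_l/\beta,\qquad Q_{l+1}=Q_l-2P_l/\beta+\zeta S_l/\beta^2. \tag{7}$$

For odd $l$, it leaves $Q_l$ unchanged and gives

$$P_{l+1}=P_l+\zeta Q_l/\pi,\qquad S_{l+1}=S_l+2P_l/\pi+\zeta Q_l/\pi^2. \tag{8}$$

This is the asserted congruence, and $\det L_l=1$. Moreover, $P_l(0)=(-1)^l/2-q^Ts$ is independent of $l$, which is (4).

(c) Let $J$ be the Jacobian of $w_0\mapsto w_l$. By (b), $J^T\nabla\Delta_l=\nabla\Delta_0$. Hence $\dot w_l=J\mathcal J\nabla\Delta_0=\mathcal J\nabla\Delta_l$, that is,

$$\dot s=2P_lTGs-2\zeta S_lGKq,\qquad \dot q=-2P_l(TG)^Tq+2\zeta Q_lMGs. \tag{9}$$

By (6), $2s^TM\dot s=-4P_l\beta+2\zeta S_l$ for even $l$, and $2q^TK\dot q=4P_l\pi+2\zeta Q_l$ for odd $l$. Now use (7) and (8). □

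Let $[R_j,U_j]$ be the first row of $L_{2j-1}\cdots L_0$, with $R_0=1$ and $U_0=0$. By induction, $\deg R_j=j$, $\deg U_j\le j-1$ and

$$R_j(0)=1,\qquad U_j(0)=\sum_{i<j}\frac1{\pi_i},\qquad s_j=R_j(T)s_0+U_j(T)Kq_{-1}. \tag{10}$$

The last equality holds because a half step multiplies the pair $(s,Kq)$ by $L_l(T)$. Near infinity choose the branch with $\sqrt{\Delta(\infty)}=1/2$ and define

$$\varphi_j^\pm=R_jS_0+U_j(P_0\pm\sqrt\Delta),\qquad \psi=\frac{S_0}{P_0+\sqrt\Delta}=\sum_{i\ge0}\mu_i\zeta^{-i-1}.$$

Lemma 1 gives $S_{2j}=R_j^2S_0+2R_jU_jP_0+U_j^2\zeta Q_0$, so that

$$\varphi_j^+\varphi_j^-=S_0S_{2j}. \tag{11}$$

From $\zeta Q_0\psi=P_0-\sqrt\Delta$ we also obtain

$$\psi=S_0-(2P_0-1)\psi+\zeta Q_0\psi^2. \tag{12}$$

Let $\mathcal L$ be the linear functional on polynomials with $\mathcal L(\zeta^i)=\mu_i$.

**Lemma 2.** *(a) If $\beta_0,\pi_0,\dots,\pi_{j-1},\beta_j$ are nonzero, then $\varphi_j^+=O(\zeta^{-j-1})$ at infinity, $\mathcal L(\zeta^iR_j)=0$ for $i<j$, and $\mathcal L(R_j^2)=\beta_j$.*

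*(b) The numbers $\beta_j$, $\pi_j$ and the components of $s_j$, $q_j$ are quotients of polynomials in $w_0$ of degree $O((j+1)^2)$.*

**Proof.** (a) Let $\alpha$ be the leading coefficient of $R_j$. Since $P_0-\sqrt\Delta=O(1/\zeta)$, the leading term of $\varphi_j^-$ is $\alpha\beta_0\zeta^{j-1}$. That of $S_0S_{2j}$ is $\beta_0\beta_j\zeta^{-2}$. By (11), the leading term of $\varphi_j^+$ is $(\beta_j/\alpha)\zeta^{-j-1}$. The function $R_j\psi+U_j=\varphi_j^+/(P_0+\sqrt\Delta)$ has the same leading term. Comparing coefficients gives the assertions on $\mathcal L$.

(b) The Laurent coefficients of $S_0$, $2P_0-1$ and $Q_0$ are quadratic in $w_0$, and these functions vanish at infinity. Induction in (12) shows that $\mu_i$ is a polynomial in $w_0$ of degree at most $4i+2$.

By (a), the Hankel matrix $[\mu_{a+b}]_{0\le a,b<j}$ is nonsingular. Cramer's rule and the normalization $R_j(0)=1$ express the coefficients of $R_j$ as quotients of determinants of degree $O(j^2)$, with a common denominator. Since $-U_j$ is the polynomial part of $R_j\psi$, its coefficients have the same denominator and numerators of degree $O(j^2)$.

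Now (10) proves the claim for $s_j$, and hence for $\beta_j$. Finally, with $v=s_{j+1}-s_j$ we have $\pi_j=1/v^TK^{-1}v$ and $q_j=\pi_jK^{-1}v$. □

## 3. Convergence and breakdown

Let $0<\delta<1$ be the admitted probability of failure. In this section we make the following assumption.

**Assumption A.** *The eigenvalues $\lambda_1,\dots,\lambda_N$ of $T$ are distinct. The number $\Theta\ge10$ is an upper bound for $N$, $k$, $1/\delta$, $\|z\|$, $\|K^{\pm1}\|$, $\|M^{\pm1}\|$, for the norms of the spectral projectors of $T$, and for the reciprocals of the distances between its eigenvalues.*

We write $a\lesssim b$ if $a\le\Theta^cb$ with an absolute constant $c$, and $a\approx b$ if also $b\lesssim a$. The symbol $O_\Theta(b)$ denotes a quantity of norm $\lesssim b$. These factors never depend on $\sigma$ or $u$.

The eigenvectors $x_i$ of $T$ satisfy $Mx_i=\lambda_iK^{-1}x_i$. They are therefore orthogonal in the nondegenerate bilinear form given by $K^{-1}$, and we normalize them over the complex numbers by $x_i^TK^{-1}x_i=1$. The spectral projectors are $x_ix_i^TK^{-1}$, so $\|x_i\|\approx1$. In the coordinates $s^{(i)}=x_i^TK^{-1}s$ and $q^{(i)}=x_i^Tq$,

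$$S_l=\sum_i\frac{\lambda_i(s^{(i)})^2}{\zeta-\lambda_i},\qquad P_l=\frac{(-1)^l}2+\sum_i\frac{\lambda_is^{(i)}q^{(i)}}{\zeta-\lambda_i},\qquad Q_l=\sum_i\frac{(q^{(i)})^2}{\zeta-\lambda_i}. \tag{13}$$

Moreover, $\|s\|\approx\max_i|s^{(i)}|$, $\|q\|\approx\max_i|q^{(i)}|$ and $\Theta^{-2}\le|\lambda_i|\le\Theta^2$.

**Lemma 3.** *Let $f\ne0$ be a real polynomial of degree at most $d\ge1$ in $N'$ variables, and let $g$ be uniform in $[-1,1]^{N'}$. With probability at least $1-\delta$, we have $f(g)\ne0$ and*

$$|f(g+e)-f(g)|\le|f(g)|/2$$

*for all complex $e$ with $\|e\|_\infty\le\delta/(240N'^2d^2)$.*

**Proof.** Put $\theta=\delta/(2N'd)$. Call a vector $v$ of the cube bad for $g$ if $f(g+tv)=0$ for some complex $|t|\le\theta$. On almost every line parallel to a fixed $v\ne0$, the polynomial has at most $d$ complex roots. The real parameters within $\theta$ of a root have measure at most $2d\theta$. Integration over these lines shows that $v$ is bad with probability at most $d\theta\|v\|_1\le\delta/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ at most half of the cube is bad for $g$.

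Fix such a $g$ and let $f_r$ be the homogeneous part of degree $r$ of $f(g+\cdot)$. If $v$ is not bad, factorization of $f(g+tv)$ gives $|f_r(v)|\le(d/\theta)^r|f(g)|$.

We use the Brudnyi-Ganzburg inequality [4]: the supremum of a real polynomial of degree $r$ on a convex body in $R^{N'}$ is at most $(4N'/\alpha)^r$ times its supremum on a subset of relative volume $\alpha$. It gives $|f_r|\le(8N'd/\theta)^r|f(g)|$ on the cube.

For $v,v'$ in the cube, apply Bernstein's estimate to $t\mapsto f_r(v+tv')$, passing from $[-1,1]$ to $t=\sqrt{-1}$. This extends the bound to the complex unit polydisc at the cost of a factor $(2+2\sqrt2)^r\le5^r$. Hence $|f_r(e)|\le3^{-r}|f(g)|$ for the stated $e$, and we sum over $r\ge1$. □

For $\sigma>0$, we call the point $g$ of Step 1 *good* if the following conditions hold.

**(G1)** $|s_0^{(i)}|\gtrsim1$ and $|q_{-1}^{(i)}|\gtrsim\sigma$ for all $i$, and $|\nu|\gtrsim\sigma$.

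**(G2)** For $j\le k+1$, the numbers $\beta_j,\pi_j$ are nonzero. They and the components of $s_j,q_j$ are holomorphic in a polydisc of radius $\tau\gtrsim1$ about $g$, where their moduli stay within a factor 3 of their moduli at $g$.

With suitable absolute exponents, $g$ is good with probability at least $1-\delta$. Indeed, an affine function of $g$ having a coefficient of modulus $a$ is smaller than $t$ in modulus with probability at most $t/a$. This gives (G1), where for $\nu$ we condition on $g_1$. Condition (G2) follows by applying Lemma 3 to the $O(Nk)$ numerators and denominators of Lemma 2.

In the next two lemmas, $g$ is good and $e^{-\Theta}\le\sigma\le\Theta^{-c}$ with a sufficiently large absolute $c$. In particular, $\|s_0\|\approx1$ and $|\nu|\le1/4$.

**Lemma 4.** *For $j\le k+1$,*

$$|\beta_j|\approx\|s_j\|^2,\qquad|\pi_j|\approx\|q_j\|^2,\qquad\|s_j\|\|q_j\|\approx1. \tag{14}$$

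*For $j\le k$, we have $\sigma\|s_j\|\lesssim\|s_{j+1}\|\lesssim\|s_j\|$.*

**Proof.** Let $|\zeta-\lambda_i|=1/(2\Theta)$, so that $\|G\|\lesssim1$. At $w_0$, formula (9) gives $\|\dot s\|\lesssim1$ and $\|\dot q\|\lesssim\sigma$. The corresponding direction $\dot g=(K^{-1}\dot s,\dot q/\sigma)$ therefore has norm $\lesssim1$. Cauchy's estimate and (G2) yield $|\dot\beta_j|\lesssim|\beta_j|$ and $|\dot\pi_j|\lesssim|\pi_j|$.

By (5), $|P_l+P_{l+1}|\lesssim1$ for $l\le2k+3$. Since $|P_0|\lesssim1$, alternating summation gives $|P_l|\lesssim1$ for $l\le2k+4$. Then (7) and (8) imply

$$|\zeta S_{2j}|\lesssim|\beta_j|,\qquad|\zeta Q_{2j+1}|\lesssim|\pi_j|$$

on the circle. Taking residues in (13) gives $\|s_j\|^2\lesssim|\beta_j|$ and $\|q_j\|^2\lesssim|\pi_j|$. The reverse inequalities are trivial.

The coefficient of $1/\zeta$ in $\Delta$ is

$$(-1)^lq^TTs-(q^TKq)(s^TMs).$$

It is conserved and is $O_\Theta(1)$ at $l=0$. Thus, for $1\le l\le2k+3$, the number $a=\|s\|\|q\|$ satisfies $a^2\lesssim1+a$, so $a\lesssim1$. On the other hand, (4) gives $\|s_j\|\|q_j\|\ge3/4$ and $\|s_{j+1}\|\|q_j\|\gtrsim\sigma$. The remaining assertions follow. □

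The perturbed recurrence has neither a minimization property nor global orthogonality. The next lemma takes their place.

**Lemma 5.** *There is a radius $r\approx\sigma$ such that $\|s_j\|\lesssim\varepsilon_j(\mathcal D)$ for $j\le k$, where $\mathcal D$ is the union of the closed discs $\mathcal D_i$ of radius $r$ about $\lambda_i$.*

**Proof.** (a) We first locate the branch cuts of $\sqrt\Delta$. By (13) the double poles of $\Delta$ cancel, so

$$h:=4\Delta-1=\sum_i\frac{\varrho_i}{\zeta-\lambda_i}.$$

Integration over $|\zeta-\lambda_i|=1/(2\Theta)$ gives $\varrho_i=4\lambda_is_0^{(i)}q_{-1}^{(i)}+O_\Theta(\sigma^2)$. Hence $|\varrho_i|\approx\sigma$ by (G1).

Put $H=\Theta^5$ and $r=2H\sum_i|\varrho_i|$. Since $\sigma$ is small, $r\le\Theta^{-2}/4$. The discs are then disjoint and at distance $\gtrsim1$ from zero. Outside their interiors, $|h|\le1/(2H)$.

By the argument principle, $h$ takes every value of modulus greater than $1/(2H)$ exactly once in $\mathcal D_i$. We can therefore define holomorphic maps $Z_i$ from the annulus $1/H\le|\omega|\le H$ into the interior of $\mathcal D_i$ by

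$$h(Z_i(\omega))=-\frac{4\omega}{(\omega+1)^2}.$$

They satisfy $Z_i(1/\omega)=Z_i(\omega)$ and are injective on $1<|\omega|\le H$. The unit circle is mapped onto the two sides of an arc $\Sigma_i$, and these arcs make up the set where $h\in[-\infty,-1]$.

Let $\Omega$ be the complement of the arcs in the extended plane. The principal branch of $\sqrt\Delta$ is holomorphic in $\Omega$, and

$$2\sqrt{\Delta(Z_i(\omega))}=\frac{\omega-1}{\omega+1},\qquad1<|\omega|\le H. \tag{15}$$

(b) For $j\le k+1$, let $F=\varphi_j^+/(1+2\sqrt\Delta)^2$. This function is holomorphic in $\Omega$ and is $O(\zeta^{-j-1})$ at infinity. By (15), the factor multiplying $\varphi_j^+$ equals $(\omega+1)^2/(4\omega^2)$. It cancels the pole at $\omega=-1$, whose order is at most two. Thus $F_i=F\circ Z_i$ extends holomorphically across the unit circle.

Replacing $\omega$ by $1/\omega$ changes the sign in (15). Hence (11) gives

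$$|F_i(\omega)F_i(\bar\omega)|=|S_0S_{2j}|/|h|^2,\qquad|\omega|=1.$$

On $\Sigma_i$ we have $|\varrho_i|/|\zeta-\lambda_i|\le2|h|$, so $\|G\|\lesssim|h|/\sigma$. Consequently there is a number $V\approx\|s_j\|/\sigma$ such that the functions $v_i=\log(|F_i|/V)$ satisfy

$$v_i(\omega)+v_i(\bar\omega)\le0,\qquad|\omega|=1. \tag{16}$$

We also need a crude bound for each term separately. By Lemma 4 and $\log(1/\sigma)\le\Theta$, the logarithms of all the numbers $\|s_j\|$, $|\beta_j|$, $|\pi_j|$ with $j\le k+1$ are $O(\Theta^2)$ in modulus. Multiplying the matrices $L_l$ gives $\log(|R_j|+|U_j|)\le O(\Theta^3)$ on $\mathcal D$. Since $|F_i|\lesssim(|R_j|+|U_j|)/\sigma$ on the unit circle, we obtain there

$$v_i\le c_0\Theta^3 \tag{17}$$

with an absolute constant $c_0>0$.

(c) Fix $\zeta_0\in\partial\mathcal D$ and let $\Gamma$ be the Green function of $\Omega$ with pole $\zeta_0$. The function $\Gamma\circ Z_i$ is positive and harmonic for $1<|\omega|\le H$ and vanishes on the unit circle. Therefore

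$$\Gamma(Z_i(\omega))=a_i\log|\omega|+\sum_{d\ge1}(|\omega|^d-|\omega|^{-d})\,\mathrm{Re}\big(a_{id}(\omega/|\omega|)^d\big).$$

Positivity on $|\omega|=H$ implies $|a_{id}|(H^d-H^{-d})\le2a_i\log H$. Hence the radial derivative $\Gamma_i'$ on the unit circle satisfies

$$|\Gamma_i'-a_i|\le4a_i\log H\sum_{d\ge1}\frac d{H^d-H^{-d}}\le\frac{8a_i\log H}H\le a_i\Theta^{-3}.$$

These derivatives are the densities of harmonic measure with respect to normalized arc length, so $\sum_ia_i=1$. By (16) and (17),

$$v_i(\omega)\Gamma_i'(\omega)+v_i(\bar\omega)\Gamma_i'(\bar\omega)\le2c_0a_i.$$

Indeed, this is trivial if both values of $v_i$ are nonpositive. If $v_i(\omega)>0$, the left side is at most $v_i(\omega)(\Gamma_i'(\omega)-\Gamma_i'(\bar\omega))$, and the other case is symmetric.

Subharmonicity of $\log|F|$ now gives $\log(|F(\zeta_0)|/V)\le c_0$. Thus $|F|\lesssim\|s_j\|/\sigma$ on $\partial\mathcal D$.

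(d) Let $f$ attain $\varepsilon_j(\mathcal D)$. The function $fF/\zeta$ is $O(\zeta^{-2})$ at infinity, and its residue at zero is $F(0)$. We integrate it over $\partial\mathcal D$, whose length is $\lesssim\sigma$. Since $\sqrt{\Delta(0)}=P_0(0)=1/2-\nu$, we obtain

$$|\varphi_j^+(0)|\lesssim\varepsilon_j(\mathcal D)\|s_j\|,\qquad j\le k+1.$$

By (10), $\varphi_{j+1}^+(0)-\varphi_j^+(0)=(1-2\nu)/\pi_j$. Together with Lemma 4, this gives

$$\|s_j\|^2\approx\frac1{|\pi_j|}\lesssim\varepsilon_j(\mathcal D)\|s_j\|+\varepsilon_{j+1}(\mathcal D)\|s_{j+1}\|\lesssim\varepsilon_j(\mathcal D)\|s_j\|$$

for $j\le k$. □

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let Assumption A hold and let*

$$\max(\Theta^cu,\,e^{-\Theta})\le\sigma\le\Theta^{-c}.$$

*Let $\mathcal S$ be the union of the closed discs of radius $\Theta^c\sigma$ about the eigenvalues of $T$. With probability at least $1-\delta$, every run of precision $u$ of Algorithm 1 is free of breakdown and satisfies, for all $0\le j\le k$,*

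$$|\hat\beta_j|\ge\Theta^{-c}\|\hat s_j\|^2,\qquad|\hat p_j^TK\hat p_j|\ge\Theta^{-c}\|\hat p_j\|^2, \tag{18}$$

$$\|K\hat y_j+z\|\le\Theta^c\big(\varepsilon_j(\mathcal S)+u\big). \tag{19}$$

**Proof.** Let $g$ be good. We show that each computed state is the exact state belonging to a nearby starting point.

(a) Put $a_0=1$ and $a_{2j+1}=a_{2j+2}=\|s_j\|$, evaluated at $g$. For $l\le2k+2$, define $\Psi_l(g')=(s/a_l,a_lq)$, where $(s,q)=w_l(g')$.

By (G2) and Lemma 4, $\|\Psi_l\|\lesssim1$ on the polydisc. Its Jacobian $J$ thus has norm $\lesssim1$ throughout the real box $\mathcal B=\{\|g'-g\|_\infty\le\tau/2\}$. The scaling and the half steps are symplectic, and $g'\mapsto w_0$ has Jacobian $\mathrm{diag}(K,\sigma I)$. Hence

$$J^T\mathcal JJ=\sigma\begin{bmatrix}0&K\\-K&0\end{bmatrix},$$

and $\|J^{-1}\|\lesssim1/\sigma$ throughout $\mathcal B$.

Suppose that $\|g'-g\|_\infty\le\tau/4$ and that $e$ is real with $\|e\|\lesssim u$. For large $c$, the solution of $dx/dt=J(x)^{-1}e$, $x(0)=g'$, stays in $\mathcal B$ for $0\le t\le1$. Its endpoint $g''$ satisfies

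$$\Psi_l(g'')=\Psi_l(g')+e,\qquad\|g''-g'\|\lesssim u/\sigma. \tag{20}$$

(b) Define $\hat q_j=\hat p_j/\hat\beta_j$ by exact division, and form the states $\hat w_l$ accordingly. We prove by induction that

$$\hat w_l=w_l(g^l),\qquad\|g^l-g^{l-1}\|\lesssim u/\sigma,\qquad g^{-1}=g,$$

with a factor independent of $l$. For large $c$, these bounds keep all the points $g^l$ within $\tau/4$ of $g$.

The error in $\hat w_0$ is $O_\Theta(u)$, so (20) starts the induction. Suppose the claim holds for $l$. By (G2), the estimates of Lemma 4 apply to $\hat w_l$.

If $l=2j$, then $\hat\beta_j=(1+O_\Theta(u))\,\hat s_j^TM\hat s_j\ne0$. Dividing Step 2 by $\hat\beta_j$ gives

$$\hat q_j=\hat q_{j-1}-\frac{M\hat s_j}{\hat s_j^TM\hat s_j}+O_\Theta(u/\|s_j\|).$$

If $l=2j+1$, the computed denominator in Step 3 is $(1+O_\Theta(u))\,\hat\beta_j^2\hat q_j^TK\hat q_j\ne0$. Therefore $\|\hat\gamma_j\hat p_j\|\lesssim\|s_j\|$ and

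$$\hat s_{j+1}=\hat s_j+\frac{K\hat q_j}{\hat q_j^TK\hat q_j}+O_\Theta(u\|s_j\|).$$

In both cases the scaled difference between $\hat w_{l+1}$ and $w_{l+1}(g^l)$ is $O_\Theta(u)$, and (20) supplies $g^{l+1}$. This proves the claim, the absence of breakdown and (18).

(c) By (b), (G2) and Lemma 5,

$$\|\hat s_j\|\le3\|s_j\|\lesssim\varepsilon_j(\mathcal S)\le1.$$

In particular, all increments $\hat\gamma_j\hat p_j$ and all iterates $\hat y_j$ are $O_\Theta(1)$. The vector $K\hat y_j+z-\hat s_j$ is therefore $O_\Theta(u)$ initially and changes by $O_\Theta(u)$ in each step. This proves (19). □

The next theorem shows that the lower bound on $\sigma$ in terms of $u$ is sharp up to a power of $\Theta$. We say that a simple real eigenvalue has positive or negative *type* according to the sign of $x^TK^{-1}x$ for a real eigenvector $x$.

**Theorem 2.** *Let Assumption A hold. Suppose that $\lambda_1,\dots,\lambda_{N-1}\in(0,2]$ have positive type and that $\lambda_N\ge3$ has negative type. There is an absolute constant $c$ such that, if*

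$$\Theta^c(3/4)^k\le u\le\Theta^{-c},\qquad0\le\sigma\le\Theta^{-c}u,$$

*then with probability at least $1-\delta$ some run of precision $u$ of Algorithm 1 breaks down. The only error in this run is made in forming $p_0$.*

**Proof.** With the stated probability, $|s_0^{(i)}|\gtrsim1$ for all $i$. Put $\lambda=\lambda_N$ and $\chi=\lambda(s_0^{(N)})^2$, so that $\chi<0$ and $|\chi|\approx1$. Consider the exact recurrence started with

$$q_{-1}=tK^{-1}x_N/s_0^{(N)},\qquad t\ge0.$$

This vector is real because $x_N$ and $s_0^{(N)}$ are both purely imaginary. With $x=\zeta-\lambda$, formula (13) gives $P_0=1/2+t\lambda/x$ and $Q_0=t^2\lambda/(\chi x)$.

Draw circles of radius $1/(4\Theta)$ about the eigenvalues. On and outside them, $4\Delta=1+O_\Theta(t)$. For small $t$, the function $\psi$ is thus holomorphic there, and $\mathcal L(f)$ is the sum of the normalized contour integrals of $f\psi$ over the circles. Iteration of (12) yields, on the circles,

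$$\psi=S_0-\frac{2t\lambda S_0}x+t^2\Big(\frac{4\lambda^2S_0}{x^2}+\frac{\lambda\zeta S_0^2}{\chi x}\Big)+O_\Theta(t^3).$$

For $t>0$, take $f_0=(\zeta/\lambda)^{k-1}$ and $f_1=f_0x/(t\lambda)$. The polynomial $f_0$ is bounded on the circle about $\lambda$, and its modulus is at most $(3/4)^{k-1}$ on the other circles. Since $S_0$ has residue $\chi$ at $\lambda$, we find

$$\big[\mathcal L(f_af_b)\big]_{a,b=0}^1=\chi\begin{bmatrix}1&-2\\-2&5\end{bmatrix}+O_\Theta\big(t+t^{-2}(3/4)^{2k}\big).$$

Choose $t_0=\Theta^{c'}(3/4)^k$ with a large absolute $c'$, and then choose $c$ sufficiently larger than $c'$. At $t=t_0$ this matrix is negative definite. Hence the form $\mathcal L(f^2)$ has at least two negative squares on polynomials of degree at most $k$. At $t=0$ we have $\psi=S_0$, which has only one negative residue, so the form has at most one negative square.

Suppose that no $t\in[0,t_0]$ leads to a breakdown in steps $0,\dots,k$. Then the signs of $\beta_0,\dots,\beta_k$ are independent of $t$, by continuity. By Lemma 2, these signs give the inertia of the form, which is a contradiction.

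So some $t\in[0,t_0]$ leads to a breakdown. The corresponding $p_0$ differs from the one prescribed by Algorithm 1 by $O_\Theta(t_0+\sigma)$. For large $c$ this is at most $u\|Ms_0\|$, which is an admissible error. □

## 4. Preconditioning

Multiple eigenvalues are a real obstacle to (18). Take $K=M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Then (3) multiplies the $i$-th component of $s$ in every step by $2\nu_i/(2\nu_i-1)$, where $\nu_i$ is the product of the $i$-th components of $s_0$ and $q_{-1}$. For $\sigma>0$ the two factors almost surely differ in modulus, so $|\beta_j|/\|s_j\|^2$ tends to zero geometrically.

For the exact preconditioner (2), the unit eigenvalue of $T$ is multiple and usually defective [15]. A diagonal shift of $M$ removes this obstacle at the cost of $O(N)$ operations per step, and it does not change the solution of (1).

**Lemma 6.** *Let $\Theta\ge10$ bound $N$, $1/\delta$, $\|K^{\pm1}\|$ and $\|M^{\pm1}\|$. Let $\xi$ be uniform in $[-1,1]^N$ and put*

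$$M'=M+\Theta^{-3}\,\mathrm{diag}(\xi). \tag{21}$$

*With probability at least $1-\delta/2$, the eigenvalues of $KM'$ are distinct, their mutual distances are $\gtrsim1$, and the spectral projectors have norms $\lesssim1$.*

**Proof.** For every nonsingular complex matrix $K$ there is a diagonal matrix $Y$ such that $KY$ has distinct eigenvalues [6]. Hence the discriminant of the characteristic polynomial of $KM'$ is a nonzero polynomial in $\xi$: its homogeneous part of degree $N(N-1)$ is the discriminant belonging to $\Theta^{-3}K\,\mathrm{diag}(\xi)$.

By Lemma 3, with the stated probability there is a radius $d$, with $1\lesssim d\le1$, such that $K(M'+te_le_l^T)$ has distinct eigenvalues for every coordinate vector $e_l$ and all complex $|t|<d$. For fixed $l$, these eigenvalues $\lambda_i(t)$ are holomorphic and $O_\Theta(1)$ in the disc. With eigenvectors of $KM'$ normalized by $x_i^TK^{-1}x_i=1$, we have $\lambda_i'(0)=(e_l^Tx_i)^2$. Cauchy's estimate gives $\|x_i\|\lesssim1$, which bounds the projectors.

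Fix $i$. Since $1\le\Theta\|x_i\|^2$, we can choose $l$ with $|\lambda_i'(0)|\ge1/(N\Theta)$. The characteristic polynomial is affine in $t$, so a number that is an eigenvalue for two values of $t$ is an eigenvalue for all $t$. The eigenvalues are simple, so the nonconstant branch $\lambda_i(t)$ cannot pass through such a number. This branch is therefore injective and omits $\lambda_{i'}(0)$ for $i'\ne i$. Koebe's quarter theorem gives

$$|\lambda_i(0)-\lambda_{i'}(0)|\ge\frac d{4N\Theta}.\qquad\square$$

We denote by $\Lambda_\eta(T)$ the $\eta$-pseudospectrum of $T$, that is, the set of eigenvalues of all complex matrices within distance $\eta$ of $T$.

**Theorem 3.** *There are absolute constants $c_1,c_2$ with the following property. Let $K$ and $M$ be any real symmetric nonsingular matrices. Let $\Theta\ge10$ bound $N$, $k$, $1/\delta$, $1/\eta$, $\|z\|$, $\|K^{\pm1}\|$ and $\|M^{\pm1}\|$. Apply Algorithm 1 with $M'$ from (21) in place of $M$, with $\xi$ independent of $g$, and with $\sigma=\Theta^{-c_1}$. With probability at least $1-\delta$, every run of precision $u\le\Theta^{-c_2}$ is free of breakdown and satisfies*

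$$\|K\hat y_j+z\|\le\Theta^{c_2}\big(\varepsilon_j(\Lambda_\eta(KM))+u\big),\qquad0\le j\le k. \tag{22}$$

**Proof.** We have $\|(M')^{\pm1}\|\le2\Theta$. On the event of Lemma 6, the pair $K,M'$ satisfies Assumption A with $\delta/2$ and $\Theta'=\Theta^{c_0}$, where $c_0$ is a large absolute constant.

Let $c$ be the constant of Theorem 1 and take $\sigma=(\Theta')^{-c-1}$. For large $c_0$ this exceeds $e^{-\Theta'}$, and the discs in Theorem 1 have radius $1/\Theta'\le\eta/2$. Since $\|KM'-KM\|\le\Theta^{-2}\le\eta/2$, these discs lie in $\Lambda_\eta(KM)$. Now apply Theorem 1. □

We return to the pair (2). Let the columns of $Z$ form an orthonormal basis of the null space of $A^T$.

**Theorem 4.** *Let $K$ and $C$ be given by (2). Let $\Theta_0\ge10$ bound $N$, $k$, $1/\delta$, $\|z\|$, $\|(A^TA)^{-1}\|$ and the norms of $K,C,D,E$ and their inverses. Apply Theorem 3 with $\Theta=1/\eta=\Theta_0^{c_3}$, where $c_3$ is a sufficiently large absolute constant. Then (22) implies*

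$$\|K\hat y_j+z\|\le\Theta^{c_2}(110\rho^j+u),\qquad0\le j\le k,$$

*in each of the following cases.*

*(a) $E=A^TD^{-1}A$, and an interval $[a,b]$ with $b\ge2a>0$ contains $1$ and the eigenvalues of $Z^TBZ(Z^TDZ)^{-1}$. Here $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=b/a$.*

*(b) For some $0<\alpha\le1$,*

$$\alpha D\preceq B\preceq D,\qquad\alpha E\preceq A^TD^{-1}A\preceq\alpha^{-1}E,$$

*and $\Theta_0$ exceeds a constant depending only on $\alpha$. Here $\rho<1$ depends only on $\alpha$.*

**Proof.** (a) In this part, $\lesssim$ refers to $\Theta_0$. Let $|\zeta|\le\|T\|+1$ and let $t>0$ be the distance of $\zeta$ from $[a,b]$. We have $(\zeta I-T)^{-1}=C(\zeta C-K)^{-1}$, where

$$\zeta C-K=\begin{bmatrix}\zeta D-B&(\zeta-1)A\\(\zeta-1)A^T&0\end{bmatrix}.$$

Solve a system with this matrix by the null space method. The primal component in the range of $A$ requires a division by $\zeta-1$. The component in the range of $Z$ requires the inverse of $Z^T(\zeta D-B)Z$, whose norm is $\lesssim1/t$. The multiplier requires another division by $\zeta-1$. Hence

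$$\|(\zeta I-T)^{-1}\|\lesssim1+t^{-3}.$$

For large $c_3$, the set $\Lambda_\eta(T)$ therefore lies within distance $k^{-2}$ of $[a,b]$. Since $b-a\ge1/2$, Markov's inequality for derivatives and Taylor's formula show that the maximum of a polynomial of degree at most $k$ on this neighborhood is at most $e^4$ times its maximum on $[a,b]$. The Chebyshev polynomial gives $\varepsilon_j(\Lambda_\eta(T))\le2e^4\rho^j\le110\rho^j$.

(b) Congruence with $\mathrm{diag}(D^{-1/2},E^{-1/2})$ reduces the problem to $D=I$, $E=I$. It changes $T$ by a similarity of condition number at most $\Theta_0$. For $t\ge0$, the leading block of $K+tC$ is now $B+tI\succeq\alpha I$. Its Schur complement satisfies

$$t(A^TA-I)-(1+t)^2A^T(B+tI)^{-1}A\preceq-tI-A^TA\preceq-\alpha I.$$

The multiplier $(1+t)(B+tI)^{-1}A$ of the block elimination has norm at most $\alpha^{-3/2}$. Thus $\|T\|$ and all the norms $\|(T+tI)^{-1}\|=\|C(K+tC)^{-1}\|$, $t\ge0$, are bounded by a number $c_\alpha\ge1$ depending only on $\alpha$.

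If $\Theta_0\ge2c_\alpha$ and $c_3\ge2$, the $\eta$-pseudospectrum of the original matrix $T$ consequently lies in

$$\{\zeta:\ |\zeta|\le c_\alpha+1,\ \ \mathrm{dist}(\zeta,(-\infty,0])\ge1/(2c_\alpha)\}.$$

The complement of this set is connected and contains zero. By Runge's theorem, some polynomial $f$ with $f(0)=1$ has modulus at most $1/2$ on the set. Its powers give $\varepsilon_j(\Lambda_\eta(T))\le2\rho^j$ with $\rho=2^{-1/\deg f}$. □

Theorem 2 also applies within the class (2). Take

$$n=4k^2,\qquad m=1,\qquad B=\mathrm{diag}(1/n,2/n,\dots,1),\qquad A=e_n,\qquad D=I,\qquad E=1/4,$$

with $\|z\|\le1$ and a fixed $\delta$. The eigenvalues of $T$ are $i/n$, $1\le i\le n$, of positive type, and $4$, of negative type. Assumption A holds with $\Theta=O(k^2)$. By Theorem 2, the choice $\sigma=0$ needs $\log(1/u)\ge k\log(4/3)-O(\log k)$ to exclude a breakdown in $k$ steps. By Theorem 1, $\log(1/u)=O(\log k)$ suffices with the perturbed direction.

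This breakdown precedes convergence. In the run of Theorem 2, the $i$-th component of the residual, $i<n$, is $R_j(i/n)$ times its initial value. Since $R_j(0)=1$ and $j\le k$, Markov's inequality for derivatives gives $|R_j(i/n)|\ge1/2$ for some $i<n$. All residuals up to the breakdown thus have norm at least $k^{-O(1)}$. The same holds for their affine combinations, so residual smoothing does not help.

We close with three comments on the scope of these results.

- In case (a) of Theorem 4, a residual of norm $\epsilon$ is reached in $O(\sqrt\kappa\log(\Theta/\epsilon))$ steps with $O(\log(\Theta/\epsilon))$ digits, provided $k$ is at least this number of steps. The estimate covers both blocks of the residual, as the accuracy tests of the truncated Newton method [15] require. It needs no feasible start, look-ahead, reorthogonalization or residual smoothing.
- We have not computed the exponents of $\Theta$, and the proofs give large values. The theorems determine rates of convergence and the order of the required precision. They do not certify a particular computation in double precision.
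- Theorem 2 concerns worst case errors. It leaves open whether the classical first direction succeeds with high probability when the errors themselves are random.
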